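\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Hs}{\mathcal H}
\newcommand{\FT}{\mathcal F}
\newcommand{\eps}{\epsilon}

\title{The lifetime of a stochastic differential equation\\ learned from sparse and noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines for how long a stochastic differential equation (SDE) learned with a Gaussian kernel reproduces the equilibrium of the system that generated the data. We study the penalized likelihood estimator of Ganguly, Mitra and Zhou, computed from $n$ sparse and noisy observations of a one-dimensional Langevin diffusion whose potential is a polynomial with leading term $ax^p$, $p\ge4$. The learned SDE never has a stationary distribution. Nevertheless, its law remains close to the true stationary law up to a time whose logarithm has exact order $(\log n/\log\log n)^{p/2}$. When the standard deviation of the noise is $O((\log n)^{-(p-2)/(2p)})$, we also find the constants. The estimator is then asymptotically the true drift cut off sharply at the radius $R_n=(\frac{p}{p-2}\frac{\log n}{\log\log n})^{1/2}$, far outside the region visited by the latent path. The learned process first escapes at time $\exp((2a+o(1))R_n^p)$, but its law leaves equilibrium only at time $\exp((4a+o(1))R_n^p)$.
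\end{abstract}

\section{Introduction.}
An SDE of the form
\begin{equation}\label{eq:sde}
X(t)=x_0+\int_0^t b(X(u))\,du+W(t)
\end{equation}
is often fitted to data so that it can be simulated for much longer than the system was observed. Its behavior over such horizons depends on the fitted drift in places where there are no data. A small error on the observed region therefore says little about the simulation.

Ganguly, Mitra and Zhou \cite{GMZ25}, building on \cite{GMZ23}, learn $b$ from sparse and noisy observations by minimizing a penalized negative log-likelihood over a reproducing kernel Hilbert space (RKHS) with an EM algorithm. Their experiments use a Gaussian kernel. In one dimension they validate the output by comparing the stationary distributions of the true and the learned SDE, and they read the agreement as evidence that the model predicts outside the range of the data. However, a finite sum of Gaussian kernels is integrable, and an SDE with integrable drift has no stationary distribution. The same is true of the exact minimizer (Proposition~\ref{prop:null}). Any agreement with the true equilibrium is thus temporary, and we ask how long it lasts.

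The existing theory does not answer this question. Results for low-frequency data such as \cite{GHR04,Nickl} concern bounded domains. The error bounds for invariant statistics in \cite{ZHL21} require global control of the learned coefficients, which fails here. Escape from the training region is a recognized failure of learned force fields \cite{Fu23,AY26}, and \cite{AM24} treats the reverse situation, in which the true system is metastable. The closest work is on extrapolation. Gaussian-kernel regression is related to polynomial regression \cite{BATU22}, and its predictive variance can contract away from the design points \cite{KO26}. Least squares with a polynomial degree matched to the error level extrapolates analytic functions in a nearly optimal way \cite{DT19,BDM19}. These results assume direct observations of the function, and they do not provide the global description of a likelihood estimator on which the long-time dynamics depends. We know of no earlier result that determines the lifetime of a learned SDE as a function of the sample size.

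In this paper the true drift is $b_0=-V'$, where $V$ is a polynomial with leading term $ax^p$. This includes the double-well model of \cite{GMZ25}. The drift $b_0$ does not belong to the RKHS, and over $n$ observations the latent path stays within distance $O((\log n)^{1/p})$ of the origin. The scale that governs the estimator is the much larger radius
\begin{equation}\label{eq:R}
R=R_n=\Big(\frac{p}{p-2}\cdot\frac{\log n}{\log\log n}\Big)^{1/2}.
\end{equation}
The main results are Theorems~\ref{th:shape} and~\ref{th:life}. The first shows that the estimator $\hat b$ is uniformly accurate up to a distance of order $R$, and that the learned potential has height of order $R^p$. If the noise is zero, or decays like a small power of $\log n$, then $\hat b$ is equivalent in $L^1(\R)$ to $b_01_{[-R,R]}$. No method can extrapolate further without more information on the drift, even from the full noiseless path (Remark~\ref{rem:opt}).

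The second theorem shows that, at any bounded noise level, the logarithm of the lifetime has exact order $R^p$. In particular, the lifetime exceeds every power of $n$. For small noise, the total variation distance between the law of the learned process and the true equilibrium jumps from $0$ to $1$ at $\log t\sim4aR^p$. To leading exponential order this time is the square of the escape time, because an escaped path keeps returning to the well. For a fixed positive noise level we obtain the order but not the constant.

The proofs expand $\hat b$ in the Taylor basis of the RKHS and treat three ranges of coefficients. The low coefficients are close to those of $b_0$, by a testing argument that needs no ergodicity of the competing drifts. The middle ones are controlled by an asymptotically exact bound on the norm of $\hat b$. The high ones are negligible, by the EM fixed-point equation and a localization estimate for the filtering distribution. The choice of a polynomial degree matched to the error level follows \cite{DT19,BDM19}. Other borrowed tools are credited where they are used.

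\medskip\noindent
{\em Layout:} Section~\ref{sec:frame} describes the model and the estimator. Section~\ref{sec:null} rules out a stationary distribution, Section~\ref{sec:theory} finds the shape of the estimator, and Section~\ref{sec:life} derives the lifetime. Section~\ref{sec:ex} treats the double well and discusses the scope of the results. Standard estimates are gathered in the Appendix.

\medskip\noindent
{\em Notations:} We write $L=\log n$ and $K=R^2$. The RKHS norm is $\|\cdot\|$, the $L^q(\R)$ norm is $\|\cdot\|_q$, and $W^k$ is the $L^2$-Sobolev space of order $k$. The Fourier transform is $\FT g(\xi)=\int e^{-i\xi x}g(x)dx$, and $\gamma_t$ is the $N(0,t)$ density. For a path $X$, put $\rho=\max_{t\le T}|X(t)|$ and $\sigma_r=\inf\{t:|X(t)|\ge r\}$. Total variation distance takes values in $[0,1]$. Constants $C,c>0$ may change from line to line and never depend on $n$, which is always taken large. ``With high probability'' (w.h.p.) means with probability tending to one under the true model.

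\section{Mathematical Framework}\label{sec:frame}
Let $V$ be a real polynomial with $V(0)=0$ and leading term $ax^p$, where $a>0$ and $p\ge4$ is even. The latent process solves \eqref{eq:sde} with $b=b_0=-V'$ and a known $x_0\in\R$. Its stationary density is $\mu\propto e^{-2V}$. We work in continuous time, because the Euler chain of such a drift is transient \cite{RT96} and has no equilibrium to compare with.

\medskip\noindent
{\em Observation Model:} The data are
\[
Y_i=X(t_i)+s\zeta_i,\qquad i=1,\dots,n,
\]
where the $\zeta_i$ are i.i.d.\ $N(0,1)$ and independent of $X$. The times $0=t_0<\dots<t_n=T$ satisfy $\tau\le t_i-t_{i-1}\le\tau'$ for fixed $0<\tau\le\tau'$. The noise level $s=s_n$ is known and lies in $[0,\bar s]$ for a fixed $\bar s>0$. We write $\PP_b$ for the law of $(X,Y)$ under the drift $b$.

Let $\Hs$ be the RKHS of $\kappa(x,y)=e^{-(x-y)^2/2}$. For $b\in\Hs$, put $U_b=(b^2+b')/2$. By the formulas of Girsanov and It\^o, the density of $X$ with respect to Wiener measure is
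\[
G_b(X)=\exp\Big(\int_{x_0}^{X(T)}b(x)\,dx-\int_0^TU_b(X(t))\,dt\Big).
\]
Likewise, the transition density is
\begin{equation}\label{eq:FK}
\mathsf p^b_t(x,y)=e^{\int_x^yb}\,k_t(x,y),\qquad k_t(x,y)=\gamma_t(y-x)\,\EE\exp\Big(-\int_0^tU_b(Z(u))du\Big),
\end{equation}
where $Z$ is a Brownian bridge from $x$ to $y$. Here $k_t$ is the kernel of $e^{-tH}$, where $H=-\frac12\frac{d^2}{dx^2}+U_b$ acts on $L^2(\R)$ and has quadratic form $\langle u,Hu\rangle=\frac12\|u'-bu\|_2^2$.

For $y\in\R^n$, let $\QQ_y$ be the law of the following path: draw i.i.d.\ standard normals $z_i$, set $X(0)=x_0$ and $X(t_i)=y_i-sz_i$, and join these points by independent Brownian bridges. Put $\Pi=\prod_i\gamma_{t_i-t_{i-1}}(X(t_i)-X(t_{i-1}))$. For a set $D$ of paths, $\QQ_y[\Pi G_b1_D]$ is the density of $\PP_b(Y\in dy,\,X\in D)$. This includes the case $s=0$. The likelihood and the filtering distribution are therefore
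\[
f(y|b)=\QQ_y[\Pi G_b],\qquad \nu_b=\frac{\Pi G_b}{f(Y|b)}\,\QQ_Y .
\]
We also write $f(\cdot|b_0)$ for the true density of $Y$. With $\ell(b)=\log f(Y|b)$ and a fixed $\lambda>0$, the loss of \cite{GMZ25} is
\[
\mathcal L(b)=-\ell(b)+\lambda\|b\|^2,\qquad b\in\Hs .
\]

Given a law $\nu$ on paths with $\nu|X(T)|<\infty$, the M-step minimizes $-\nu[\log G_b]+\lambda\|b\|^2$. Its solution is characterized by
\begin{equation}\label{eq:Mstep}
2\lambda\langle b,h\rangle_{\Hs}=\nu\Big[\int_{x_0}^{X(T)}h(x)\,dx-\int_0^T\big(bh+\tfrac12h'\big)(X(t))\,dt\Big],\qquad h\in\Hs .
\end{equation}
The stationary set $\mathcal S$ consists of those $b$ that satisfy \eqref{eq:Mstep} with $\nu=\nu_b$. Differentiation under $\QQ_Y$ shows that these are the critical points of $\mathcal L$. The function $\ell$ is weakly sequentially continuous by dominated convergence, and $f(y|b)\le C^n(1+\|b\|)^n$ by Lemma~\ref{lem:heat}. Hence $\mathcal L$ has a minimizer, and it lies in $\mathcal S$.

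\section{Long-time behavior of the learned SDE}

\subsection{Absence of a stationary distribution}\label{sec:null}

\begin{proposition}\label{prop:null}
Let $b$ be a finite kernel expansion or the output of an M-step, for example any element of $\mathcal S$. Then $b\in L^1(\R)$, and the SDE with drift $b$ has no invariant probability measure.
\end{proposition}

\begin{proof}
A finite expansion is clearly integrable. For an M-step, take $h=\kappa(x,\cdot)$ in \eqref{eq:Mstep} and integrate the absolute value in $x$. This gives
\[
2\lambda\|b\|_1\le C\big(\nu|X(T)-x_0|+T(1+\|b\|_\infty)\big)<\infty .
\]
By Lemma~\ref{lem:nash}, the probability of any bounded interval at time $t$ tends to zero as $t\to\infty$, uniformly in the starting point. This excludes an invariant probability measure.
\end{proof}

\subsection{Theoretical analysis of the estimator}\label{sec:theory}
The results apply to the penalized maximum likelihood estimator, and more generally to any EM limit whose loss is nearly minimal. The following assumption is in force from now on.

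\begin{assumption}\label{assum}
The estimator $\hat b$ is measurable, $\hat b\in\mathcal S$, and $\mathcal L(\hat b)\le\min\mathcal L+L^3$.
\end{assumption}

We say that the noise is {\em small} if $s_n=O(L^{-(p-2)/(2p)})$, and we set
\[
\theta=1\ \text{ if the noise is small},\qquad \theta=\frac1{2+8\bar s^2}\ \text{ otherwise}.
\]
The functions $\phi_k(x)=e^{-x^2/2}x^k/\sqrt{k!}$, $k\ge0$, form an orthonormal basis of $\Hs$. Write
\[
\hat b=\sum_kc_k\phi_k,\qquad b_0=\sum_k\beta_k\phi_k,\qquad \Sigma(N)=\sum_{k\le N}\beta_k^2 .
\]
The second series comes from the Taylor series of $b_0e^{x^2/2}$. It converges locally uniformly, together with its derivative, but not in $\Hs$. Indeed, Lemma~\ref{lem:beta} gives $|\beta_k|\le C(1+k)^{p/2}$ and $\Sigma(N)\sim c_*N^{p-1/2}$ with $c_*>0$. By the definition of $K$, for every fixed $C$,
\begin{equation}\label{eq:scales}
K^{(1-2/p)K}=n^{1+o(1)},\qquad e^{CK}=n^{o(1)},\qquad L^C=e^{o(K)},\qquad L^3=o(\Sigma(K)).
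\end{equation}

We first record the properties of typical data. Let $F_n$ be the empirical distribution function of the $Y_i$, and let $F$ be the distribution function of $\mu*N(0,s^2)$.

\begin{lemma}\label{lem:typ}
There is a constant $C_0$ such that the following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item $\rho<C_0L^{1/p}$ and $\max_i|Y_i|\le L$.
\item $\|F_n-F\|_2\le Ln^{-1/2}$.
\item $\sum_{l\in J}\big(|X(t_l)|^{2p-2}+\zeta_l^2\big)\le C(|J|+L^{2-2/p})$ for every interval $J\subset\{1,\dots,n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:exit} with $\alpha=a$ and $C_0=(2/a)^{1/p}$, and use the Gaussian tail bound for the $\zeta_i$.

(ii) Put $\chi_i=1\{Y_i\le y\}-F(y)$. By \eqref{eq:mix}, $|\EE\chi_i\chi_j|\le Ce^{-c|i-j|}\min(F(y),1-F(y))$. Summing over $i,j$ and integrating over $y$ gives $\EE\|F_n-F\|_2^2\le C/n$.

(iii) Let $Z_l=|X(t_l)|^{2p-2}1\{|X(t_l)|\le C_0L^{1/p}\}+\zeta_l^2$ and $\eta=cL^{-(1-2/p)}$. For small $c$ we have $\eta Z_l\le a|X(t_l)|^p+\zeta_l^2/4$. Since $e^v\le1+ve^v$, \eqref{eq:mix} shows that the conditional expectation of $e^{\eta Z_l}$, given the past up to $t_{l-1}$, is at most $1+C\eta$. Hence $\sum_{l\in J}Z_l>C|J|+3L/\eta$ has probability at most $n^{-3}$. Take a union bound over $J$ and use (i).
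\end{proof}

The next lemma bounds an integrated supremum of likelihoods. This device goes back to Shtarkov \cite{Sht87}, and its use for penalized estimators is in the spirit of \cite{BC91}. Let $\mathcal B_j=\{b\in\Hs:\|b\|\le j\}$.

\begin{lemma}\label{lem:sup}
Let $j\ge1$ and $\Lambda=\log(nj)$. For every nonempty $\mathcal B\subset\mathcal B_j$ and every Borel set $E\subset[-L,L]^n$,
\[
\int_E\sup_{b\in\mathcal B}f(y|b)\,dy\le\exp\big(C(j\Lambda^{3/2}+\Lambda^3)\big)\,\sup_{b\in\mathcal B}\PP_b(Y\in E)^{1/2},
\]
where $C$ does not depend on $j$, $\mathcal B$ or $E$.
\end{lemma}

\begin{proof}
For an integer $r\ge1$, put $\Lambda_r=\log(njr)$. Lemma~\ref{lem:ent} provides a set $\mathcal N_r\subset\mathcal B$ with $\log|\mathcal N_r|\le C(r\Lambda_r^{3/2}+\Lambda_r^2)$, such that each $b\in\mathcal B$ is within $(njr)^{-1}$ of some $b_1\in\mathcal N_r$ in $C^1[-r,r]$. On $\{\rho<r\}$,
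\[
|\log G_b-\log G_{b_1}|\le\frac{2r+T(j+1)}{njr}\le C .
\]
Splitting $f(y|b)$ according to the value of $\rho$, we see that the integral is at most
\begin{equation}\label{eq:peel}
C\sum_{r\ge1}\sum_{b\in\mathcal N_r}\PP_b(Y\in E,\ \rho\ge r-1).
\end{equation}
Put $r_0=L+j\tau'+1$. If $Y\in E$ and $\|b\|_\infty\le j$, then
\[
\rho\le r_0-1+\bar s\max_i|\zeta_i|+\max_i\sup_{t_{i-1}\le t\le t_i}|W(t)-W(t_{i-1})| .
\]
So each probability in \eqref{eq:peel} is at most $Cne^{-c(r-r_0)_+^2}$. It is also at most $\PP_b(Y\in E)$, and we use the geometric mean of the two bounds.

For $r\le2r_0$ we have $\Lambda_r\le C\Lambda$, and hence $\log|\mathcal N_r|\le C(j\Lambda^{3/2}+\Lambda^3)$. For $r>2r_0$ we have $r-r_0\ge r/2$, and
\[
C(r\Lambda_r^{3/2}+\Lambda_r^2)-cr^2\le C'\Lambda^3-cr^2/2 .
\]
Summing over $r$ proves the lemma.
\end{proof}

The first consequence is a bound on $\|\hat b\|$ with the exact constant.

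\begin{proposition}\label{prop:norm}
For every $\eps>0$, w.h.p.,
\[
\|\hat b\|^2\le(1+\eps)\Sigma(K)\qquad\text{and}\qquad\ell(\hat b)-\ell(b_0)\ge-L^p .
\]
\end{proposition}

\begin{proof}
Fix $\eta\in(0,\lambda)$. Let $N=\lceil(1+\eta)K\rceil$ and $b_N=\sum_{k\le N}\beta_k\phi_k$. For $|x|\le C_0L^{1/p}$, \eqref{eq:phi1} and \eqref{eq:scales} give
\[
|b_0(x)-b_N(x)|\le\sum_{k>N}Ck^{p/2}\big(eC_0^2L^{2/p}/k\big)^{k/2}=n^{-(1+\eta)/2+o(1)} .
\]
Stop the diffusions with drifts $b_0$ and $b_N$ when they leave this interval. By Girsanov's theorem, the relative entropy of the stopped laws on $[0,T]$ is at most $n^{-\eta+o(1)}$. Pinsker's inequality and Lemma~\ref{lem:typ}(i) yield
\begin{equation}\label{eq:TV}
\|\PP_{b_0}-\PP_{b_N}\|_{\rm TV}\to0 .
\end{equation}
In particular, $\ell(b_N)\ge\ell(b_0)-1$ w.h.p. Comparing $\hat b$ with $b_N$ in Assumption~\ref{assum}, we get
\begin{equation}\label{eq:basic}
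\lambda\|\hat b\|^2\le\lambda\Sigma(N)+\ell(\hat b)-\ell(b_0)+L^3+1 .
\end{equation}
This implies the second assertion.

Now apply Lemma~\ref{lem:sup} with $E=[-L,L]^n$ and $\mathcal B=\mathcal B_j$. By Markov's inequality, the event
\[
Y\in E,\qquad \sup_{b\in\mathcal B_j}\ell(b)-\ell(b_0)>C(j\Lambda^{3/2}+\Lambda^3)+\log(nj^2)
\]
has probability at most $1/(nj^2)$. Sum over $j\in\mathbb N$, and use Young's inequality and $\Lambda=L+\log j$. It follows that, w.h.p.,
\[
\ell(b)-\ell(b_0)\le\eta\|b\|^2+C_\eta L^3\qquad\text{for all }b\in\Hs .
\]
Together with \eqref{eq:basic}, this gives $(\lambda-\eta)\|\hat b\|^2\le\lambda\Sigma(N)+C_\eta L^3$. Since $L^3=o(\Sigma(K))$ and $\Sigma(N)/\Sigma(K)\to(1+\eta)^{p-1/2}$, it remains to take $\eta$ small.
\end{proof}

From now on $B=L^{p/2}$, so that $\hat b\in\mathcal B_B$ w.h.p. The next proposition bounds the error of $\hat b$ against test functions. The drifts in $\mathcal B_B$ need not be ergodic, so we use statistics whose concentration does not require a spectral gap. The reduction to the norm of a tilted transition operator is classical; see, for example, \cite{Lez98}.

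\begin{proposition}\label{prop:test}
W.h.p., the following holds for $b=\hat b$, simultaneously for all real $h\in W^2$ and all $\Omega>0$. With $g=bh+\frac12h'$,
\begin{equation}\label{eq:test}
\Big|\int(b-b_0)h\,\mu\,dx\Big|\le L^{3p}n^{-1/2}e^{s^2\Omega^2/2}\|h\|_{W^2}+\int_{|\xi|>\Omega}|\FT g|\,d\xi .
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ be the set of $y\in[-L,L]^n$ that satisfy the inequality in Lemma~\ref{lem:typ}(ii). Let $\mathcal B$ be the set of $b\in\mathcal B_B$ for which \eqref{eq:test} fails for some $(h,\Omega)$. We will show that
\begin{equation}\label{eq:claim}
\PP_b(Y\in E)\le e^{-L^{2p}},\qquad b\in\mathcal B .
\end{equation}
This suffices, because Lemma~\ref{lem:sup} then gives
\[
\PP_{b_0}\big(Y\in E,\ \hat b\in\mathcal B,\ \ell(\hat b)-\ell(b_0)\ge-L^p\big)\le\exp\big(CL^p-\tfrac12L^{2p}\big)\to0 .
\]

Fix $b\in\mathcal B$ and a violating pair $(h,\Omega)$. Since $\mu'=2b_0\mu$, the left side of \eqref{eq:test} equals $|\mu(g)|$. Define
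\[
g_\Omega=\FT^{-1}\big(1_{|\xi|\le\Omega}\FT g\big),\qquad\tilde g=\FT^{-1}\big(e^{s^2\xi^2/2}1_{|\xi|\le\Omega}\FT g\big),
\]
so that $\EE\tilde g(x+s\zeta_1)=g_\Omega(x)$. We have $\|g\|_{W^1}\le CB\|h\|_{W^2}$. Therefore $\|h\|_\infty$, $\|g\|_\infty$, $\|\tilde g\|_\infty$ and $\|\tilde g'\|_2$ are all at most $M:=CBe^{s^2\Omega^2/2}\|h\|_{W^2}$.

For $u\in W^1$, integration by parts gives $\int gu^2=-\int hu(u'-bu)$. Hence, for real $\eta$,
\[
|\eta\langle u,gu\rangle|\le\tau\langle u,Hu\rangle+\frac{\eta^2M^2}{2\tau}\|u\|_2^2 .
\]
If $|\eta|M\le1$, it follows that, as quadratic forms,
\[
e^{\eta g}\le1+\eta g+\eta^2g^2\le(1+C\eta^2M^2)(1+\tau H).
\]
Since $H\ge0$, we also have $e^{-tH}\le(1+\tau H)^{-1}$ for $t\ge\tau$. Consequently,
\[
\big\|e^{\eta g/2}e^{-tH}e^{\eta g/2}\big\|_{\rm op}\le\big\|e^{\eta g/2}(1+\tau H)^{-1/2}\big\|_{\rm op}^2\le1+C\eta^2M^2 .
\]

Let $r=L^{p+1}$. By \eqref{eq:FK}, the expectation $\EE_b[e^{\eta\sum_ig(X(t_i))};|X(T)|\le r]$ is the pairing of a product of $n-1$ such operators with the two functions
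\[
e^{\eta g/2}k_{t_1}(x_0,\cdot)\qquad\text{and}\qquad e^{\eta g/2}e^{\int_{x_0}^{\cdot}b}\,1_{[-r,r]} .
\]
Their $L^2$ norms are at most $e^{CB}$ and $e^{CBr}$, because $U_b\ge-B/2$ and $|b|\le B$. The expectation is thus at most $\exp(CBr+Cn\eta^2M^2)$. Take $\eta=\pm cL^{2p}n^{-1/2}/M$ with $c$ small. Outside an event of $\PP_b$-probability $2e^{-c'L^{4p}}$, either $|X(T)|>r$ or
\begin{equation}\label{eq:c1}
\Big|\frac1n\sum_ig(X(t_i))\Big|\le ML^{2p}n^{-1/2}.
\end{equation}
Moreover, $\PP_b(Y\in E,\,|X(T)|>r)\le2e^{-cL^{2p+2}}$. Finally, Hoeffding's inequality, applied conditionally on $X$, shows that outside an event of probability $2e^{-L^{4p}/2}$,
\begin{equation}\label{eq:c2}
\Big|\frac1n\sum_i\big(\tilde g(Y_i)-g_\Omega(X(t_i))\big)\Big|\le ML^{2p}n^{-1/2}.
\end{equation}

On $\{Y\in E\}$ we have $|\frac1n\sum_i\tilde g(Y_i)-\mu(g_\Omega)|=|\int\tilde g'(F_n-F)|\le MLn^{-1/2}$. If \eqref{eq:c1} and \eqref{eq:c2} held as well, we would obtain
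\[
|\mu(g)|\le3ML^{2p}n^{-1/2}+2\|g-g_\Omega\|_\infty ,
\]
which implies \eqref{eq:test}, contrary to the choice of $(h,\Omega)$. So $\{Y\in E\}$ lies in the union of the three exceptional events, and \eqref{eq:claim} follows.
\end{proof}

We now turn this weak bound into a bound on the low coefficients.

\begin{proposition}\label{prop:low}
For every $u\in(0,\theta)$, w.h.p., $\max_{k\le uK}|c_k-\beta_k|\le n^{-(\theta-u)/2+o(1)}$.
\end{proposition}

\begin{proof}
Let $N=\lceil3K\rceil$, $A=K^{1/p}$ and $\delta=\hat b-b_0$. Write
\[
\delta_N=\sum_{k\le N}(c_k-\beta_k)\phi_k=Q(x)e^{-x^2/2},\qquad q=\|Q\|_{L^2[-A,A]},
\]
where $Q$ is a polynomial of degree at most $N$. Since $\|\phi_k\|_{L^2(\mu)}^2\le\mu(x^{2k})/k!\le(Ck^{2/p-1})^k$, \eqref{eq:scales} gives
\begin{equation}\label{eq:trunc}
\|\delta-\delta_N\|_{L^2(\mu)}\le n^{-1}.
\end{equation}
Expanding $Q$ in Legendre polynomials on $[-A,A]$ gives
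\begin{equation}\label{eq:leg}
|Q(z)|\le C^N(1+|z|/A)^Nq,\qquad z\in\mathbb C .
\end{equation}
We claim that
\begin{equation}\label{eq:q}
q\le e^{CK}n^{-\theta/2}.
\end{equation}
Granting this, Cauchy's estimate on $|z|=A$ shows that, for $k\le uK$,
\[
|c_k-\beta_k|\le\sqrt{k!}\,A^{-k}e^{CK}n^{-\theta/2}\le K^{(1/2-1/p)uK}e^{CK}n^{-\theta/2}=n^{-(\theta-u)/2+o(1)} .
\]
It remains to prove \eqref{eq:q}.

\smallskip\noindent
{\em Bounded noise.} Apply \eqref{eq:test} with $h=\delta_N$ and $\Omega^2=L/(\bar s^2+1/4)$. We have $\|\delta_N\|\le2B$, so \eqref{eq:four} bounds the last term of \eqref{eq:test} by $CB^2e^{-\Omega^2/8}$. For this $\Omega$,
\[
e^{-\Omega^2/8}=n^{-1/2}e^{\bar s^2\Omega^2/2}=n^{-1/(2+8\bar s^2)} .
\]
With \eqref{eq:trunc} we obtain $\mu(\delta_N^2)\le e^{CK}n^{-\theta}$. As $e^{-x^2}\mu(x)\ge e^{-CK}$ on $[-A,A]$, this proves \eqref{eq:q}.

\smallskip\noindent
{\em Small noise.} The function $w=\delta_N\mu$ is entire, and $\|w\|_2\ge e^{-CK}q$. By \eqref{eq:leg} and the inequality $\operatorname{Re}V(x+iy)\ge c|x|^p-C(1+|y|^p)$,
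\[
\int|w(x\pm iA)|\,dx\le e^{CK}q\int(2+|x|/A)^Ne^{-c|x|^p}dx\le e^{C'K}q .
\]
Shifting the contour gives $|\FT w(\xi)|\le e^{C'K-A|\xi|}q$. Let $\Omega_0=C_1K/A$ and $h=\FT^{-1}(1_{|\xi|\le\Omega_0}\FT w)$. For a large constant $C_1$ we have $\|w-h\|_2\le\frac12\|w\|_2$, so $q\le e^{CK}\|h\|_2$.

Apply \eqref{eq:test} with this $h$ and $\Omega=\Omega_0+2\sqrt L$. The small noise condition gives
\[
s^2\Omega^2\le CL^{-(1-2/p)}(K^{2-2/p}+L)\le CK .
\]
Also $\|h\|_{W^2}\le C\Omega_0^2\|h\|_2$. Since $\FT h$ is supported in $[-\Omega_0,\Omega_0]$, \eqref{eq:four} gives
\[
\int_{|\xi|>\Omega}|\FT g|\le\|\FT h\|_1\int_{|\xi|>2\sqrt L}|\FT\hat b|\le C\Omega_0^{1/2}Bn^{-1}\|h\|_2 .
\]
Finally, $\int\delta_Nh\mu=\int wh=\|h\|_2^2$. Thus \eqref{eq:test} and \eqref{eq:trunc} yield $\|h\|_2^2\le e^{CK}n^{-1/2}\|h\|_2$, which proves \eqref{eq:q} with $\theta=1$.
\end{proof}

\begin{corollary}\label{cor:in}
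For every $\eps\in(0,1)$ there is $c>0$ such that, w.h.p.,
\[
|\hat b(x)-b_0(x)|+|\hat b'(x)-b_0'(x)|\le e^{-cK}\qquad\text{for all }|x|\le(1-\eps)\sqrt\theta R .
\]
\end{corollary}

\begin{proof}
Take $u=(1-\eps)\theta$ and split the series for $\hat b-b_0$ at $k=uK$. The lower part is at most a negative power of $n$, by Proposition~\ref{prop:low} and $|\phi_k|,|\phi_k'|\le1$. In the upper part, $x^2\le(1-\eps)k$. There $|\phi_k(x)|+|\phi_k'(x)|\le e^{-ck}$ by \eqref{eq:phi2} and \eqref{eq:phi3}, while $|c_k-\beta_k|\le B+Ck^{p/2}$.
\end{proof}

So far we have not used that $\hat b\in\mathcal S$. The norm bound alone does not prevent $\hat b$ from building further barriers far from the data. We exclude these by showing that the filtering distribution does not go there.

\begin{proposition}\label{prop:high}
W.h.p., $\nu_{\hat b}(\rho\ge L^{2/5})\le\exp(-cL^{2p/5})$ and $\sum_{k>30K}|c_k|\le n^{-1}$.
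\end{proposition}

\begin{proof}
Put $A_0=2C_0L^{1/p}$, $A_1=L^{2/5}$, $I=[-A_0,A_0]$ and $\nu=\nu_{\hat b}$. We work on the event where the conclusions of Lemma~\ref{lem:typ} hold, $\|\hat b\|\le B$, and $|\hat b-b_0|+|\hat b'-b_0'|\le1$ on $[-A_1,A_1]$. In this proof $x_l^*$ denotes the true latent value at time $t_l$, and $X$ denotes a generic path.

For $0\le i<j\le n$, let $D_{ij}$ be the set of paths such that $X(t_i),X(t_j)\in I$, $X(t_l)\notin I$ for $i<l<j$, and $|X|$ reaches $A_1$ during $[t_i,t_j]$. Define $D_{i,n+1}$ in the same way on $[t_i,T]$, without the requirement of a return to $I$. These sets cover $\{\rho\ge A_1\}$.

Let $j\le n$, and condition on $X(t_i)=x\in I$ and $X(t_j)=x'\in I$. By the Markov property, the conditional $\nu$-probability of $D_{ij}$ is a ratio $\mathcal N/\mathcal D$. Here $\mathcal D$ is the $\PP_{\hat b}$-density of $(Y_{i+1},\dots,Y_{j-1},X(t_j))$ given $X(t_i)=x$, evaluated at the data and $x'$. The numerator $\mathcal N$ is the contribution of $D_{ij}$ to this density.

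\smallskip\noindent
{\em The numerator.} If $s=0$, then $X(t_l)=Y_l\in I$ under $\nu$, so only $j=i+1$ occurs. If $s>0$ and $v\notin I$, then $|v-x_l^*|\ge A_0/2$, and hence
\[
\gamma_{s^2}(Y_l-v)\le s^{-1}\exp\Big(-\frac{A_0^2}{16s^2}+\frac{\zeta_l^2}2\Big)\le\exp\big(-cA_0^2+\zeta_l^2/2\big).
\]
By Lemma~\ref{lem:exit}, the probability of reaching $\pm A_1$ from $x$ within time $T$ is at most $n^Ce^{-aA_1^p}$. By Lemma~\ref{lem:heat}, the transition density from $\pm A_1$ to $x'$ is at most $CB$ at all times. The strong Markov property therefore gives
\[
\mathcal N\le\exp\Big(CL-aA_1^p+\sum_{i<l<j}\big(\zeta_l^2/2-cA_0^2\big)\Big).
\]

\smallskip\noindent
{\em The denominator.} In \eqref{eq:FK}, restrict the bridge to stay within distance $1$ of the straight line between its endpoints. For $v,v'\in I$ and $t\in[\tau,\tau']$, this gives
\[
\mathsf p^{\hat b}_t(v,v')\ge\exp\big(-C(1+|v|^{2p-2}+|v'|^{2p-2})\big).
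\]
Now $\mathcal D$ is the expectation of a product of such densities through the points $Y_l-sz_l$, $i<l<j$, where the $z_l$ are independent standard normals. Restrict each $z_l$ to $[\zeta_l-1,\zeta_l+1]$. This has probability at least $ce^{-\zeta_l^2}$, and it places $Y_l-sz_l$ within $\bar s$ of $x_l^*$. Hence
\[
\mathcal D\ge\exp\Big(-CA_0^{2p-2}-C\sum_{i<l<j}\big(1+|x_l^*|^{2p-2}+\zeta_l^2\big)\Big).
\]

By Lemma~\ref{lem:typ}(iii),
\[
\mathcal N/\mathcal D\le\exp\big(-aL^{2p/5}+CL^{2-2/p}-(j-i-1)(cA_0^2-C)\big).
\]
The same bound holds for $j=n+1$, where we condition only on $X(t_i)$ and omit the density at the right endpoint. Since $2p/5>2-2/p$ for $p\ge4$, summing over $(i,j)$ proves the first assertion.

\smallskip\noindent
{\em The coefficients.} We need one crude moment bound. We have $\QQ_Y(\rho>L+v)\le Cne^{-cv^2}$ and $\Pi G_{\hat b}\le\exp(CnB^2+2B\rho)$. Jensen's inequality gives $f(Y|\hat b)\ge e^{-CnB^2}$. Hence $\nu(\rho>L+v)\le\exp(CnB^2-cv^2)$, and so $\nu[(1+\rho)^6]\le n^4$.

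Let $\omega_k(r)=\sup_{|x|\le r}(|\phi_k(x)|+|\phi_k'(x)|)$. By \eqref{eq:phi1} and \eqref{eq:phi3},
\[
\sum_k\omega_k(r)\le C(1+r)^2,\qquad\sum_{k>30K}\omega_k(A_1)\le n^{-3+o(1)} .
\]
Equation \eqref{eq:Mstep} with $h=\phi_k$ gives $|c_k|\le CnB\,\nu[(1+\rho)\omega_k(\rho)]$. Splitting at $\rho=A_1$ and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{k>30K}|c_k|\le n^{-2+o(1)}+Cn^3B\,\nu(\rho\ge A_1)^{1/2}\le n^{-1}.\qedhere
\]
\end{proof}

We can now describe the estimator on the whole line.

\begin{theorem}\label{th:shape}
Suppose that Assumption~\ref{assum} holds, and let $\eps\in(0,1)$. Then the following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item $\sup\{|\hat b(x)-b_0(x)|:|x|\le(1-\eps)\sqrt\theta R\}\le e^{-cR^2}$.
\item $\|\hat b\|_1\le CR^p$.
\item If the noise is small, then $\|\hat b-b_01_{[-R,R]}\|_1\le\eps R^p$.
\end{enumerate}
\end{theorem}

\begin{proof}
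Part (i) is contained in Corollary~\ref{cor:in}. For any $K_1\ge0$, Proposition~\ref{prop:high}, \eqref{eq:phi3} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:L1}
\sum_{k\ge K_1}|c_k|\,\|\phi_k\|_1\le CK^{1/4}\Big(\sum_{k\ge K_1}c_k^2\Big)^{1/2}+Cn^{-1}.
\end{equation}
Since $K^{1/4}\Sigma(K)^{1/2}\le CR^p$, the choice $K_1=0$ and Proposition~\ref{prop:norm} prove (ii).

For (iii), fix $\eta\in(0,1/4)$ and take $K_1=(1-3\eta)K$. Below, $C$ does not depend on $\eta$. By Proposition~\ref{prop:low}, $\sum_{k<K_1}c_k^2=(1+o(1))\Sigma(K_1)$. These coefficients use up almost all of the norm allowed by Proposition~\ref{prop:norm}, so
\[
\sum_{k\ge K_1}c_k^2\le C\eta\,\Sigma(K).
\]
For $k<K_1$ and $|x|\ge(1-\eta)R$, \eqref{eq:phi2} gives $|\phi_k(x)|\le e^{-c_\eta x^2}$. Together with \eqref{eq:L1}, this yields
\[
\int_{|x|>(1-\eta)R}|\hat b|\,dx\le C\sqrt\eta\,R^p+o(1).
\]
The integral of $|b_0|$ over $(1-\eta)R<|x|\le R$ is at most $C\eta R^p$. By (i), the integral of $|\hat b-b_0|$ over $|x|\le(1-\eta)R$ is $o(1)$. Taking $\eta$ small proves (iii).
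\end{proof}

\begin{remark}\label{rem:opt}
The radius $R$ is a limit set by the data. With $N=\lceil(1+\eta)K\rceil$, \eqref{eq:phi2} shows that $b_N$ tends to zero uniformly on $|x|\ge(1+\eta)R$. By \eqref{eq:TV}, the drifts $b_0$ and $b_N$ cannot be distinguished even from the whole noiseless path on $[0,T]$. So no estimator is accurate at $(1+\eta)R$ under both of them. When the noise is small, the sparsity of the observations therefore costs nothing in the radius.
\end{remark}

\subsection{Lifetime of the learned equilibrium}\label{sec:life}
Let $\hat X$ solve \eqref{eq:sde} with drift $\hat b$ and a Brownian motion independent of the data. Put
\[
d_n(t)=\big\|\operatorname{Law}(\hat X(t)\mid Y)-\mu\big\|_{\rm TV}.
\]
In this section $\sigma_r$ refers to $\hat X$. The following is the main result of the paper.

\begin{theorem}\label{th:life}
Suppose that Assumption~\ref{assum} holds. Let $\eps>0$ be small, and let $u_n\to\infty$ with $u_n\le n$. The following limits hold in probability.
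\begin{enumerate}[label=(\roman*)]
\item For any bounded noise level there is a constant $C$ such that
\[
\sup_{u_n\le t\le\exp((2a\theta^{p/2}-\eps)R^p)}d_n(t)\to0,\qquad\inf_{t\ge\exp(CR^p)}d_n(t)\to1 .
\]
\item If the noise is small, then
\[
\sup_{u_n\le t\le\exp((4a-\eps)R^p)}d_n(t)\to0,\qquad\inf_{t\ge\exp((4a+\eps)R^p)}d_n(t)\to1 .
\]
\item If the noise is small, then $R^{-p}\log\sigma_{2R}\to2a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta>0$, small compared with $\eps$, and put $r=(1-\eta)\sqrt\theta R$. We condition on data for which Theorem~\ref{th:shape} holds with $\eta/2$ in place of $\eps$. Let $\hat V(x)=-\int_0^x\hat b$, $m(dx)=e^{-2\hat V(x)}dx$ and $D=\|\hat V\|_\infty$. Then $\hat V-V\to0$ uniformly on $[-r,r]$, so $m([-r,r])$ is bounded above and below.

(i) For $t\ge\tau$, put $t'=\min(t,K)$. On the time interval $[t-t',t]$, compare $\hat X$ with the true diffusion started from $\hat X(t-t')$. For a starting point in $(-r,r)$, stop both on leaving this interval. By Girsanov's theorem and Pinsker's inequality, the stopped laws are within $\sqrt Ke^{-cK}$ in total variation. With \eqref{eq:mix}, this gives
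\[
d_n(t)\le\PP(\sigma_r\le t)+\sqrt Ke^{-cK}+Ce^{-ct'} .
\]
By Lemma~\ref{lem:exit},
\begin{equation}\label{eq:exit}
\PP(\sigma_r\le t)\le C_\eta(1+t)e^{-(2a-\eta)r^p},
\end{equation}
and the first limit follows. By Lemma~\ref{lem:nash},
\begin{equation}\label{eq:leak}
\PP(|\hat X(t)|\le r)\le Ce^{2D}t^{-1/2}.
\end{equation}
Since $D\le\|\hat b\|_1\le CR^p$ and $\mu([-r,r])\to1$, the second limit follows.

(ii) Theorem~\ref{th:shape}(iii) gives
\begin{equation}\label{eq:plateau}
\big|\hat V(x)-a\min(|x|,R)^p\big|\le\eta R^p,\qquad x\in\R .
\end{equation}
Thus $D\le(a+\eta)R^p$, and \eqref{eq:leak} proves the second limit. Also $\hat V\ge(a-C\eta)R^p$ outside $[-r,r]$. Here and below, $C$ does not depend on $\eta$.

For the first limit, part (i) covers $t\le K$ and shows that $d_n(K)\to0$. Let $\pi_0$ be the normalized restriction of $m$ to $[-r,r]$, so that $\|\pi_0-\mu\|_{\rm TV}\to0$. Let $\pi_t$ be the law at time $t$ of the learned diffusion started from $\pi_0$. By the Markov property, the law of $\hat X(K+t)$ is within $o(1)$ of $\pi_t$, uniformly in $t\ge0$.

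The measure $m$ is invariant, so $\pi_t\le m/m([-r,r])$. For $r_1=\exp((2a-\eps/4)R^p)$, this gives
\[
\pi_t(r<|x|\le r_1)\le Cr_1e^{-2(a-C\eta)R^p}\to0 .
\]
Next, let $\psi(x)=\int_0^xe^{2\hat V}$ be the scale function. It turns the diffusion into a martingale with quadratic variation at most $te^{4D}$, so $\pi_t(\psi^2)\le(r^2+t)e^{4D}$. For $|x|\ge r$ we have $|\psi(x)|\ge(|x|-r)e^{2(a-C\eta)R^p}$. Hence, uniformly in $t\le\exp((4a-\eps)R^p)$,
\[
\pi_t(|x|>r_1)\le\frac{(r^2+t)\,e^{C\eta R^p}}{(r_1-r)^2}\to0 .
\]
So $\pi_t$ gives mass $1-o(1)$ to $[-r,r]$, where it is dominated by $\pi_0$. It follows that $\|\pi_t-\pi_0\|_{\rm TV}\to0$ uniformly in this range of $t$, which proves the first limit.

(iii) The lower bound follows from \eqref{eq:exit}. For the upper bound, the nonnegative function
\[
v(x)=2\int_0^xe^{2\hat V(y)}\int_0^ye^{-2\hat V(z)}\,dz\,dy
\]
satisfies $\frac12v''+\hat bv'=1$. Dynkin's formula and \eqref{eq:plateau} give
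\[
\EE\sigma_{2R}\le\max_{|x|\le2R}v(x)\le4R^2e^{2(a+2\eta)R^p}.
\]
Markov's inequality completes the proof.
\end{proof}

The Kolmogorov metric used in \cite{GMZ25} has the same transition. It is at most $d_n(t)$, and at late times it is at least $\frac12-o(1)$ by \eqref{eq:leak}.

\subsection{The double-well model}\label{sec:ex}
The first experiment of \cite{GMZ25} has $V(x)=x^4-2x^2$, unit diffusion coefficient and the kernel $10\kappa$. The factor $10$ only changes $\lambda$. The latent path stays within distance $O((\log n)^{1/4})$ of the origin, whereas $R^2=2\log n/\log\log n$. If $s=O((\log n)^{-1/4})$, the escape time and the lifetime of the learned SDE are, respectively,
\[
\exp\Big((8+o(1))\Big(\frac{\log n}{\log\log n}\Big)^2\Big)\qquad\text{and}\qquad\exp\Big((16+o(1))\Big(\frac{\log n}{\log\log n}\Big)^2\Big).
\]
The comparison of stationary distributions in \cite{GMZ25} thus has a precise meaning. At any bounded noise level, the density $e^{-2\hat V}$, normalized on $|x|\le(1-\eps)\sqrt\theta R$, converges to $\mu$. It also describes the learned process for longer than any power of $n$.

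A bandwidth $l$ and a constant diffusion coefficient $\varsigma$ are handled by rescaling space and time. This replaces $R$ by $lR$ and $a$ by $a/\varsigma^2$. The leading constants depend neither on $\lambda$ nor on the spacing of the observations.

For a fixed $s>0$ we have not determined the constant in the lifetime, and we do not know whether it is still $4a$. The results are one-dimensional and asymptotic. They cover an EM limit only if it satisfies Assumption~\ref{assum}, and we make no claim that a given run of the algorithm finds such a limit.

\appendix
\section{Appendix}

\subsection{The Gaussian RKHS}
The functions $\phi_k$ form an orthonormal basis of $\Hs$ \cite{SHS06}. The reproducing property gives $\|b\|_\infty,\|b'\|_\infty\le\|b\|$. The squared norm is a constant multiple of $\int|\FT b|^2e^{\xi^2/2}d\xi$. In particular, the norm is translation invariant, and $\|b\|_{W^2}\le C\|b\|$. The Cauchy--Schwarz inequality, in one and in two frequency variables, gives
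\begin{equation}\label{eq:four}
\int_{|\xi|>\Omega}|\FT b|\le C\|b\|e^{-\Omega^2/4},\qquad
\int_{|\xi|>\Omega}\big|\FT(bh+\tfrac12h')\big|\le C(1+\|b\|)\|h\|e^{-\Omega^2/8}
\end{equation}
for $b,h\in\Hs$. From $k!\ge(k/e)^k$ we get, for $k\ge1$,
\begin{equation}\label{eq:phi1}
\phi_k(x)^2\le e^{-x^2}(ex^2/k)^k .
\end{equation}
Consequently, for each $v<1$ there is $c_v>0$ such that
\begin{equation}\label{eq:phi2}
|\phi_k(x)|\le e^{-c_v\max(k,x^2)}\qquad\text{whenever }\min(k,x^2)\le v\max(k,x^2).
\end{equation}
Direct calculation and Stirling's formula give
\begin{equation}\label{eq:phi3}
\phi_k'=\sqrt k\,\phi_{k-1}-\sqrt{k+1}\,\phi_{k+1},\qquad
\|\phi_k\|_1=\frac{2^{(k+1)/2}\Gamma(\frac{k+1}2)}{\sqrt{k!}}\le C(1+k)^{-1/4}.
\end{equation}

\begin{lemma}\label{lem:beta}
We have $|\beta_k|\le C(1+k)^{p/2}$, and $\Sigma(N)\sim c_*N^{p-1/2}$ for some $c_*>0$.
\end{lemma}

\begin{proof}
The $k$-th coefficient of the monomial $x^j$ vanishes unless $k=j+2i$ for an integer $i\ge0$. In that case it equals $\sqrt{k!}/(2^ii!)\sim k^{j/2}(2/\pi k)^{1/4}$. The leading term of $b_0$ is $-pax^{p-1}$. So $\beta_k^2\sim p^2a^2\sqrt{2/\pi}\,k^{p-3/2}$ for odd $k$, and $\beta_k^2=O(k^{p-5/2})$ for even $k$. Both assertions follow.
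\end{proof}

Entropy bounds of the following kind are well known; see \cite{Kuhn11}. We need the linear dependence on $r$.

\begin{lemma}\label{lem:ent}
Let $\Lambda,r\ge1$ and $j\le e^\Lambda$. Then $\mathcal B_j$ can be partitioned into at most $\exp(C(r\Lambda^{3/2}+\Lambda^2))$ sets of diameter at most $e^{-\Lambda}$ in $C^1[-r,r]$.
\end{lemma}

\begin{proof}
On $[-\sqrt\Lambda,\sqrt\Lambda]$, \eqref{eq:phi1} and \eqref{eq:phi3} show that the terms with $k>C\Lambda$ contribute at most $e^{-\Lambda}/4$ to the $C^1$ norm. Rounding the other coefficients to multiples of $e^{-C'\Lambda}$ gives a partition into $e^{C''\Lambda^2}$ sets with the required diameter on this interval. Cover $[-r,r]$ by at most $1+r/\sqrt\Lambda$ translates of the interval. By translation invariance each has such a partition, and we take the common refinement.
\end{proof}

\subsection{Auxiliary Results}
A Schr\"odinger operator whose continuous potential is comparable to $|x|^q$ at infinity, with $q>2$, is intrinsically ultracontractive \cite[Section~6]{DS84}. Apply this to $U_{b_0}$, for which $q=2p-2$ and the ground state is $e^{-V}$. It says that $\mathsf p^{b_0}_t(x,y)/\mu(y)$ is bounded for each $t>0$. Since the spectrum is discrete and the ground state is simple, it follows that
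\begin{equation}\label{eq:mix}
|\mathsf p^{b_0}_t(x,y)-\mu(y)|\le Ce^{-ct}\mu(y),\qquad x,y\in\R,\quad t\ge\tau .
\end{equation}

\begin{lemma}\label{lem:exit}
Let $0<\alpha<2a$, and suppose that $|b-b_0|\le1$ on $[-r,r]$. For the diffusion with drift $b$ started at $x\in(-r,r)$,
\[
\PP(\sigma_r\le t)\le(e^{\alpha x^p}+C_\alpha t)\,e^{-\alpha r^p}.
\]
\end{lemma}

\begin{proof}
Let $u(x)=e^{\alpha x^p}$. On $[-r,r]$,
\[
(\tfrac12u''+bu')/u=-\alpha p^2(a-\alpha/2)x^{2p-2}+O(1+|x|^{2p-3}).
\]
Hence $\frac12u''+bu'\le C_\alpha$ there, uniformly in $r$ and $b$. Apply Dynkin's formula at time $t\wedge\sigma_r$.
\end{proof}

\begin{lemma}\label{lem:heat}
Suppose that $\|b\|_\infty,\|b'\|_\infty\le B$ for some $B\ge1$. Then $\mathsf p^b_t(x,y)\le C(B+t^{-1/2})$. If $|x-y|\ge1$, then $\mathsf p^b_t(x,y)\le CB$ for all $t>0$.
\end{lemma}

\begin{proof}
For $t\le B^{-2}$, \eqref{eq:FK} gives
\[
\mathsf p_t^b(x,y)\le\gamma_t(y-x)e^{B|x-y|+Bt/2}\le Ct^{-1/2}e^{-(x-y)^2/(4t)} .
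\]
For larger $t$, the Chapman--Kolmogorov equation bounds $\mathsf p^b_t$ by $\sup\mathsf p^b_{B^{-2}}\le CB$.
\end{proof}

The last lemma uses the standard resistance argument for heat kernels; compare \cite{BCK05}.

\begin{lemma}\label{lem:nash}
Let $b\in\Hs$, and suppose that $V_b=-\int_0^{\cdot}b$ satisfies $\|V_b\|_\infty\le D$. Then the transition density $q_t$ with respect to $m=e^{-2V_b}dx$ satisfies $q_t(x,y)\le3e^{2D}t^{-1/2}$.
\end{lemma}

\begin{proof}
The semigroup is symmetric in $L^2(m)$, with Dirichlet form $\frac12\int u'^2dm$. Let $u=q_t(y,\cdot)$. Since $\|q_{t/2}(y,\cdot)\|_{L^2(m)}^2=u(y)$, the spectral theorem gives $\int u'^2dm\le u(y)/t$.

Let $J=[y-\sqrt t,y+\sqrt t]$. As $\int u\,dm=1$, there is a point of $J$ where $u\le1/m(J)$. By the Cauchy--Schwarz inequality,
\[
u(y)\le\frac1{m(J)}+\Big(\frac{u(y)}t\int_Je^{2V_b}\Big)^{1/2}.
\]
Hence $u(y)\le2/m(J)+t^{-1}\int_Je^{2V_b}\le3e^{2D}t^{-1/2}$. Finally, $q_t(x,y)^2\le q_t(x,x)q_t(y,y)$.
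\end{proof}

\end{document}
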